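\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[paper=letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\diam}{\textnormal{diam}}
\newcommand{\dist}{\textnormal{dist}}
\newcommand{\co}{\mathsf{c}}
\newcommand{\de}{\mathsf{d}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\ceil}[1]{\lceil #1 \rceil}

\title{On the Exact Leverage Needed to Escape\\ the Tragedy of the Commons on Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\bf
We determine how cost-effective peer punishment must be to turn a network of defectors into a network of cooperators. We use the synchronous best-response dynamics of Korman and Vacus, with random tie-breaking, and allow an arbitrary \emph{norm}: any finite list of behaviors, with any table of pairwise social pressures. The \emph{leverage} of a norm is the largest total pressure that a player can exert per unit of its own effort. The hypocrisy mechanism of Korman and Vacus uses leverage greater than the degree $\Delta$. We prove that, for $\Delta\ge3$, a single norm can lead all large connected $\Delta$-regular networks from a sparse random start to full cooperation, with high probability, if and only if its leverage is allowed to exceed $\Delta/(2\sqrt{\Delta-1})$. For large degrees this requires hypocrisy: if nobody punishes a player who does as much as oneself, the leverage must exceed $\Delta/4$. For a start from two adjacent cooperators, we find the exact threshold of every family of bounded-degree networks. On torus grids it equals $1$, which is also the threshold for merely maintaining cooperation. Finally, if the number of shades of hypocrisy may grow logarithmically with the population, then any leverage above $1$ suffices, from a random start, on all connected $\Delta$-regular networks.
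}
\end{abstract}

\section*{Introduction}

When a resource is shared by a very large population, an individual who protects it bears the whole cost and receives almost none of the benefit \cite{hardin,ostrom}. Network reciprocity \cite{ohtsuki} is then of little help, and a natural remedy is for neighbors to sanction one another. Sufficiently strong sanctions can stabilize cooperation \cite{boyd}. Getting there is harder, because in a population of defectors there is almost nobody to apply them.

One proposal is that the first sanctions come from hypocrites, who press others to contribute while contributing little themselves \cite{heckathorn,helbing}. Korman and Vacus \cite{kv} proved that this works on networks even when players gain nothing from the contributions of others. Their model has defectors, cooperators, and one hypocritical behavior. Under two conditions on the pressure, hypocrites replace the defectors and are then replaced by cooperators.

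The pressure in that model can be mild compared with the cost of cooperating. It is, however, very large compared with the effort of the hypocrite who applies it. The conditions of \cite{kv} require that the fine a hypocrite imposes on \emph{each} defecting neighbor exceed the hypocrite's \emph{entire} cost. A player with $\Delta$ neighbors must therefore be able to turn one unit of effort into more than $\Delta$ units of punishment. At that rate, a cooperator could convert its neighbors without any hypocrites. The variant with costly punishment in \cite{kv} has the same feature. In experiments the ratio of fine to fee is a small number, such as $3$ \cite{fehr}, and whether punishment succeeds depends strongly on this ratio \cite{egas,nikiforakis}. This leads to the following question.
\begin{center}
{\em How much punishment per unit of effort does a population need\\ in order to escape the tragedy of the commons,\\ and how much of it is saved by hypocrisy?}
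\end{center}

An answer has to range over all possible systems of behaviors and sanctions. Most earlier work instead fixes the game and asks when an action spreads. Morris \cite{morris} did this for two actions on general networks, and intermediate actions were studied in \cite{oyama,melnik}. Gulesci et al.~\cite{gulesci} characterized when an intermediate action serves as a stepping stone out of a harmful norm. Andreoni and Gee \cite{andreoni} showed that small penalties can push contributions up step by step when a central authority targets the lowest contributor. We are not aware of earlier work that determines the least cost-effectiveness at which decentralized sanctions can produce cooperation on networks.

\section*{Results}

We first describe a model that contains the main model of \cite{kv}, and give its exact threshold on regular networks. We then show what is lost without hypocrisy, extend the threshold to arbitrary families of bounded-degree networks, and describe what simple ladders of hypocrisy achieve. All proofs are in the Supplementary Information (SI).

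\subsection*{The main model}

Fix $\Delta\ge 3$. A \emph{network} is a finite connected simple graph with $n\ge2$ players and all degrees at most $\Delta$. A \emph{norm} consists of the following.
\begin{itemize}
\item A finite set of \emph{behaviors}, which includes the defector $\de$ and the cooperator $\co$.
\item An \emph{energetic cost} $E_i$ for each behavior $i$, where $E_\de=0$, $E_\co=1$, and $0<E_i<1$ otherwise.
\item A \emph{pressure} $\rho(i,j)\ge0$, which a player with behavior $i$ suffers from each neighbor with behavior $j$. Cooperators suffer none and defectors exert none: $\rho(\co,j)=\rho(i,\de)=0$.
\end{itemize}
If each player $v$ has behavior $j_v$ in the current round, then the cost of behavior $i$ to player $u$ is
\[
\mathcal{C}_i(u)=E_i+\sum_{v\text{ neighbor of }u}\rho(i,j_v).
\]
For the next round, all players simultaneously adopt a behavior of least cost, breaking ties uniformly and independently. The system \emph{converges by round $T$} if all players are cooperators in every round $t\ge T$. In a \emph{random start}, each player is a defector with probability $1-\epsilon$, where $\epsilon>0$ is an arbitrarily small constant (see Methods).

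The \emph{leverage} of a norm is the least $\lambda$ such that
\begin{equation}\label{eq:leverage}
\Delta\cdot\rho(i,j)\le\lambda\cdot E_j\qquad\text{for all behaviors } i,j.
\end{equation}
If a player must pay, out of its energetic cost, for the fines that it stands ready to impose on $\Delta$ neighbors, then the leverage is at most the fine-to-fee ratio. On a $\Delta$-regular network, maintaining full cooperation already requires leverage above $1$. The norm of \cite{kv} has a hypocritical behavior of cost $E_h$, and its non-defectors exert pressures $\rho_d$ and $\rho_h$ on defectors and hypocrites, respectively. Convergence is proved there when $(1-E_h)/\Delta<\rho_h<\rho_d-E_h$, in which case the leverage is $\Delta\rho_d/E_h>\Delta$.

Our main result identifies the critical leverage as
\[
\lambda^*=\frac{\Delta}{2\sqrt{\Delta-1}}.
\]

\begin{theorem}\label{thm:main}
Consider $\Delta$-regular networks with a random start.
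\begin{itemize}
\item[(a)] For every $\lambda>\lambda^*$ and $\delta>0$, there are a norm of leverage at most $\lambda$ and a constant $C$ with the following properties. No player ever faces a total pressure above $1+\delta$. For every fixed $\epsilon$ and every $\Delta$-regular network $G$, the system converges by round $C\cdot\diam(G)$ with probability $1-O(1/n)$.
\item[(b)] For every $m$, there are arbitrarily large $\Delta$-regular networks on which every norm with at most $m$ behaviors and leverage at most $\lambda^*$ fails: for every fixed $\epsilon$, with probability $1-e^{-\Omega(n)}$, some player never cooperates.
\item[(c)] Fix a norm of leverage less than $\lambda^*$, and then a sufficiently small $\epsilon$. On a uniformly random $\Delta$-regular network, with probability $1-o(1)$, all players are defectors from round $O(\log n)$ onward.
\end{itemize}
\end{theorem}

For example, $\lambda^*=5/3$ when $\Delta=10$, whereas the time-simulation on a random $10$-regular network in \cite{kv} uses leverage $22$. Leverage $3$ is enough exactly when $\Delta\le34$. In part (b), the norm may be tailored to the network.

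The idea of the proof is as follows. Nobody spends more than the punishment it would face as a defector. Hence a player's effort is at most $\lambda$ times the average effort of its neighbors in the previous round. Averaging dilutes an isolated patch of effort. On a tree, it shrinks the patch by a factor of $2\sqrt{\Delta-1}/\Delta$ per round, and no regular network does so faster. If the leverage cannot compensate, the patch falls below the cost of the cheapest behavior and disappears.

The main task is to build a norm that loses almost nothing against this bound. The difficulty is that a player who satisfies one neighbor thereby satisfies all neighbors who make the same demand, so their pressure is wasted. In our norm each intermediate player picks a \emph{cause} at random, and demands a small contribution to that cause only. Demands for different causes add up, which lets a low level of effort spread. Each intermediate player also has a \emph{rank}, and asks its neighbors for one rank more than it holds itself. Wherever no defectors remain, this drives everyone up to cooperation. Occasionally two neighbors of a player pick the same cause and the advance is set back. We control these setbacks by tracing non-cooperators backward in time.

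\subsection*{Norms without hypocrisy}

A norm is \emph{sincere} if $\rho(i,j)=0$ whenever $E_i\ge E_j$, so that nobody punishes a player who spends at least as much as oneself. Otherwise, the norm involves \emph{hypocrisy}. The norm of \cite{kv} does, because its hypocrites punish one another.

\begin{theorem}\label{thm:sincere}
The following hold for sincere norms.
\begin{itemize}
\item[(a)] The conclusion of Theorem~\ref{thm:main}(b) holds for all sincere norms with at most $m$ behaviors and leverage at most $\Delta/4$.
\item[(b)] Consider any network and any sincere norm of leverage at most $\lambda$, with any number of behaviors. If initially every player has fewer than $\Delta/\lambda$ non-defector neighbors, then there is no cooperator in any round $t\ge1$.
\end{itemize}
\end{theorem}

Any leverage above $\Delta$ suffices for a sincere norm: take only the behaviors $\de$ and $\co$, with $\rho(\de,\co)>1$. Thus the critical leverage is of order $\Delta$ without hypocrisy, and of order $\sqrt\Delta$ with it.

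\subsection*{General families of networks}

Let $\G$ be any nonempty family of networks, not necessarily regular, and let $\Delta_0$ be the smallest degree that occurs in it. Let $W_t$ be the minimum, over all players $v$ of all networks in $\G$, of the number of walks of length $t$ from $v$ to itself. Define
\[
\omega=\sup_{j\ge1}W_{2j}^{1/(2j)}
\qquad\text{and}\qquad
\lambda(\G)=\max\left\{\frac{\Delta}{\Delta_0},\ \frac{\Delta}{\omega}\right\}.
\]
The first term accounts for maintaining cooperation, and the second for spreading it.

\begin{theorem}\label{thm:family}
Let $\G$ be a nonempty family of networks.
\begin{itemize}
\item[(a)] For every $\lambda>\lambda(\G)$ and $\delta>0$, there are a constant $C$ and a norm, with leverage at most $\lambda$ and all pressures at most $(1+\delta)/\Delta_0$, for which the following holds on every $G\in\G$. From any configuration that contains two adjacent cooperators, the system converges by round $C\cdot\diam(G)$ with probability at least $1-\delta$. From a random start, it does so with probability $1-O(1/n)$.
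\item[(b)] For every norm of leverage less than $\lambda(\G)$, there are a network in $\G$ and a configuration containing two adjacent cooperators from which the system almost surely never converges.
\end{itemize}
\end{theorem}

For the $\Delta$-regular torus grids we have $\lambda(\G)=1$ (SI, Lemma~\ref{lem:walks}). On these networks, any leverage that can maintain cooperation can also create it.

\subsection*{Ladders of hypocrisy}

The norm behind Theorem~\ref{thm:main} has many behaviors and relies on random tie-breaking. We now describe much simpler norms. A \emph{ladder} is specified by a ratio $q>1$ and positive integers $H,s,b$. Its behaviors are the effort levels $0,q^{-H},\ldots,q^{-1},1$. A player at level $y$ exerts on a neighbor at level $x$ the pressure
\begin{equation}\label{eq:ladder}
\rho(x,y)=\frac q\Delta\big(\min\{1,q^sy\}-x\big)_+ +\big(q^{-b}y-x\big)_+ ,
\end{equation}
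where $(r)_+=\max\{r,0\}$. The player asks gently for more than it gives, and insists on a small fraction of what it gives. These two demands correspond to the two stages of the dynamics in \cite{kv}.

\begin{theorem}\label{thm:ladder}
On $\Delta$-regular networks, the following hold under any tie-breaking rule.
\begin{itemize}
\item[(a)] For every $\lambda>2\sqrt\Delta$, there is a ladder of leverage at most $\lambda$ under which, on every network $G$, any configuration containing two adjacent cooperators converges by round $O(\diam(G))$.
\item[(b)] For every $\lambda>1$, there is an integer $b=O_\lambda(\log\Delta)$ with the following property. For every integer $T\ge1$, some ladder with $bT+2$ behaviors and leverage at most $\lambda$ converges by round $(b+1)T$ whenever each player starts within distance $T$ of a pair of adjacent cooperators. For a random start, this condition holds for some $T=O_{\Delta,\epsilon}(\log n)$ with probability $1-O(1/n)$.
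\end{itemize}
\end{theorem}

By part (a), a fixed ladder comes within a factor of $4$ of $\lambda^*$. By part (b), the obstruction in Theorem~\ref{thm:main} disappears when the number of behaviors may grow with the population.

\section*{Discussion}

For $\Delta$-regular networks with a random start, the results give three regimes. With leverage at most $1$, full cooperation cannot be maintained. With leverage in $(1,\lambda^*]$, it can be reached on every network with $O(\log n)$ behaviors, but no bounded number of behaviors suffices for all networks. Above $\lambda^*$, one finite norm serves all networks.

Punishing those who contribute at least as much as oneself is known in experiments as antisocial punishment, and is associated with low cooperation \cite{herrmann}. In models of indirect reciprocity, stability favors norms whose judgments match their prescribed conduct \cite{pena}. Theorem~\ref{thm:sincere} points to a different consideration: when cooperation has yet to be established and sanctions are expensive, some demands must exceed the effort of those who make them.

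These conclusions concern myopic, error-free players whose sanctions are part of their behavior, as in the main model of \cite{kv}. Our optimal norm shows what is possible, and is not meant to describe an existing society. Its size and the constant $C$ are large near the threshold. We have located the threshold for sincere norms only between $\Delta/4$ and $\Delta$, and its exact value remains open.

\section*{Methods}

We write $\dist$ for graph distance and $\diam(G)$ for the largest distance in $G$. Rounds are numbered from $0$. A random start has a parameter $\epsilon\in(0,1)$ that does not depend on $n$. Independently, each player is a defector with probability $1-\epsilon$ and a cooperator with probability at least $\epsilon/2$. Any remaining probability is distributed arbitrarily over the other behaviors. This includes the initial distribution of the main model in \cite{kv}. Implicit constants may depend on the fixed parameters, but not on the network. No simulations are used.

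\clearpage
\appendix
\centerline{\Huge Supplementary Information}

\section{Preliminaries}

\subsection{Definitions}

Let $N(u)$ be the set of neighbors of $u$. For a player or a set of players $S$, let $N^j(S)$ be the set of endpoints of walks of length exactly $j$ that start in $S$. Note that $u\in N^2(u)$. If $S$ is a pair of adjacent players, which we simply call an \emph{edge}, then $N^j(S)$ consists of all players within distance $j$ of $S$. At most $\Delta^{j+1}$ players lie within distance $j$ of a given player.

Let $P$ be the adjacency matrix divided by $\Delta$. It is symmetric and nonnegative, with row sums at most $1$. Inequalities between vectors are coordinatewise, $\|\cdot\|$ is the Euclidean norm, and $\one_S$ is the indicator vector of $S$. We write $x_t(u)$ for the energetic cost of the behavior of $u$ in round $t$, and $E_{\min}$ for the smallest positive energetic cost in the norm.

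\subsection{A result on closed walks}

The next lemma collects standard estimates. Item (iii) is the counting argument behind the Alon--Boppana bound (see \cite{hlw}). The growth rate of closed walks also governs the local survival of branching random walks \cite{ps}, and our construction is guided by that analogy.

\begin{lemma}\label{lem:walks}
Let $\G$ be a nonempty family of networks.
\begin{itemize}
\item[(i)] If $\mu>\Delta/\omega$, then there is an $\ell\ge1$ such that $\mu^\ell P^\ell(u,v)\ge2$ for all adjacent $u,v$ in all $G\in\G$.
\item[(ii)] For every $t\ge1$, some $G\in\G$ has an edge $S$ with $\|P^t\one_S\|\le(\Delta+1)(\omega/\Delta)^t$.
\item[(iii)] If all networks in $\G$ are $\Delta$-regular, then $2\sqrt{\Delta-1}\le\omega\le\Delta$.
\item[(iv)] If all networks in $\G$ are $\Delta$-regular torus grids, then $\omega=\Delta$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Choose $j$ with $r=(\mu/\Delta)^{2j}W_{2j}>1$. Concatenating the edge $uv$ with $i$ closed walks of length $2j$ at $v$ gives $\mu^{2ij+1}P^{2ij+1}(u,v)\ge(\mu/\Delta)r^i$. Take $i$ large.

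(ii) Let $v$ attain the minimum in the definition of $W_{2t}$. By symmetry, $\|P^t\one_v\|^2=P^{2t}(v,v)\le(\omega/\Delta)^{2t}$. A neighbor $v'$ satisfies $\one_{v'}\le\Delta P\one_v$, so $\|P^t\one_{v'}\|\le\Delta\|P^t\one_v\|$. Take $S=\{v,v'\}$.

(iii) The upper bound is immediate. Distinct closed walks from the root of the $\Delta$-regular covering tree project to distinct closed walks in $G$. The distance from the root along such a walk of length $2j$ is a Dyck path, and each Dyck path arises from at least $(\Delta-1)^j$ walks. Hence $W_{2j}\ge\frac1{j+1}\binom{2j}{j}(\Delta-1)^j$. Let $j\to\infty$.

(iv) The $\Delta^j$ walks of length $j$ from a player have at most $(2j+1)^{\Delta/2}$ endpoints. By the Cauchy--Schwarz inequality, $W_{2j}\ge\Delta^{2j}/(2j+1)^{\Delta/2}$. Let $j\to\infty$.
\end{proof}

\section{Proof of Theorems \ref{thm:main}(a) and \ref{thm:family}(a)}

By Lemma~\ref{lem:walks}(iii), the family of all $\Delta$-regular networks has $\lambda(\G)\le\lambda^*$. It therefore suffices to prove Theorem~\ref{thm:family}(a). Fix $\G$, $\lambda>\lambda(\G)$ and $\delta>0$.

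\subsection{The norm}

Choose $\mu$ with $\lambda(\G)<\mu<\lambda$, so that $\mu>\Delta/\Delta_0\ge1$. Choose $\eta\in(0,1)$ so small that $q=1+\eta$ satisfies $q^2\mu\le\lambda$ and $q^2\le1+\delta$. Take $\ell$ from Lemma~\ref{lem:walks}(i), and set
\[
h=\ceil{\ell\mu^\ell},\qquad M=\ceil{h\mu^\ell},\qquad \theta=\frac{\eta}{2\Delta^2M}.
\]
Choose an integer $R\ge2$ with $q^{1-R}\le\eta\theta$. Put $e_0=0$ and $e_k=q^{k-R}$ for $1\le k\le R$, and write $k^+=\min\{k+1,R\}$. The number $K$ of causes will be chosen last. None of the preceding constants depends on it.

A \emph{portfolio} is a vector $a=(a(1),\ldots,a(K))$ of nonnegative integers whose sum $|a|$ is at most $2\Delta M$. The behaviors other than $\de$ and $\co$ are the triples $(a,k,\kappa)$, where $a$ is a portfolio, $k\in\{0,\ldots,R-1\}$ is a \emph{rank}, $\kappa\in\{1,\ldots,K\}$ is a \emph{cause}, and $(a,k)\ne(0,0)$. The energetic cost and the \emph{demand} of such a triple are
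\[
E=\theta|a|+e_k\qquad\text{and}\qquad D=\min\{M,\floor{\mu|a|/\Delta}\}.
\]
The defector has portfolio $0$, rank $0$ and demand $0$. The cooperator has rank $R$, cause $1$ and demand $\Delta M$.

A non-defector with demand $D$, cause $\kappa$ and rank $k$ exerts on a non-cooperator with portfolio $a'$ and rank $k'$ the pressure
\begin{equation}\label{eq:pressure}
\rho=q\theta\,\big(D-a'(\kappa)\big)_+ +\frac q{\Delta_0}\big(e_{k^+}-e_{k'}\big)_+ .
\end{equation}
All other pressures are zero.

\begin{lemma}\label{lem:valid}
This is a norm of leverage at most $\lambda$, and all its pressures are at most $(1+\delta)/\Delta_0$.
\end{lemma}
\begin{proof}
A triple has $0<E\le\eta/\Delta+1/q<1$, since $q<\Delta$. By Eq.~\eqref{eq:pressure}, $\Delta\rho\le q\theta\Delta D+q\mu e_{k^+}$. There are three cases for the player who exerts the pressure.
\begin{itemize}
\item A triple with $k\ge1$ has $e_{k^+}=qe_k$, so $\Delta\rho\le q\mu\theta|a|+q^2\mu e_k\le q^2\mu E$.
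\item A triple with $k=0$ has $|a|\ge1$, so $\Delta\rho\le q\mu\theta|a|+q\mu\eta\theta\le q^2\mu E$.
\item The cooperator has $\Delta\rho\le q\eta+q\mu\le q^2\mu$.
\end{itemize}
Thus the leverage is at most $q^2\mu\le\lambda$. In all cases, $\rho\le q\theta\Delta M+q/\Delta_0\le q^2/\Delta_0$.
\end{proof}

\subsection{Best responses}

The cost of a triple to the player who adopts it does not depend on its cause. Under uniform tie-breaking, the cause of a chosen triple is therefore uniform, given the past and the other two coordinates. We may thus draw in advance independent uniform variables $\kappa_t(u)\in\{1,\ldots,K\}$, for all players $u$ and rounds $t\ge1$, and let $u$ use $\kappa_t(u)$ if it adopts a triple in round $t$. These variables are independent of the initial configuration. All other ties are broken with separate randomness.

Player $u$ has a \emph{clash} in round $t\ge1$ if $\kappa_t(v)=\kappa_t(v')$ for two distinct neighbors $v,v'$ of $u$. Let $z_t(u)$ be the minimum of $M$ and the demand of $u$ in round $t$. A player with $z_t(u)>0$ is a non-defector.

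\begin{lemma}\label{lem:response}
The following hold for every player $u$ and round $t$.
\begin{itemize}
\item[(i)] If a neighbor of $u$ is a cooperator in round $t$, then $z_{t+1}(u)=M$.
\item[(ii)] If $t\ge1$ and $u$ has no clash in round $t$, then $z_{t+1}(u)\ge\min\{M,\floor{\mu(Pz_t)(u)}\}$.
\item[(iii)] If all neighbors of $u$ are non-defectors of rank at least $k$ in round $t$, then $u$ has rank at least $k^+$ in round $t+1$. In particular, $u$ is then a non-defector.
\end{itemize}
\end{lemma}
\begin{proof}
All three conclusions hold if $u$ is a cooperator in round $t+1$, so assume that it is not. Let $D_v,\kappa_v,k_v$ be the demand, cause and rank of a non-defector neighbor $v$ in round $t$. The sums below range over these neighbors. The portfolio $a'$ and rank $k'$ chosen by $u$ minimize
\[
\sum_{\kappa=1}^K f_\kappa(a'(\kappa))+g(e_{k'})
\]
over all portfolios and all ranks below $R$, with the pair $(0,0)$ representing defection, where
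\[
f_\kappa(r)=\theta r+q\theta\sum_{v:\,\kappa_v=\kappa}(D_v-r)_+
\qquad\text{and}\qquad
g(r)=r+\frac q{\Delta_0}\sum_v\big(e_{k_v^+}-r\big)_+ .
\]
Since $q>1$, the function $f_\kappa$ has its unique minimum on $[0,\infty)$ at the largest demand made for cause $\kappa$, or at $0$ if there is none. These minimizers are integers. Since all cooperators share one cause, their sum is at most $2\Delta M$. They therefore form a portfolio, which must be $a'$.

If $u$ has a cooperator neighbor, then $|a'|\ge\Delta M$ and $z_{t+1}(u)=M$. This proves (i), and also (ii) in this case. If $u$ has no cooperator neighbor and no clash, then $|a'|=\sum_vD_v=\Delta(Pz_t)(u)$, which completes the proof of (ii).

In (iii), $u$ has at least $\Delta_0$ non-defector neighbors, so $g$ has slope at most $1-q<0$ on $[0,e_{k^+}]$. If $k^+<R$, this forces $k'\ge k^+$. If $k^+=R$, then $g(e_{k'})>g(1)=1$. Cooperating would then be strictly cheaper, contrary to our assumption.
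\end{proof}

By item (iii), a player whose neighbors all cooperate is a cooperator in the next round. In particular, full cooperation is permanent once it is reached.

\begin{lemma}\label{lem:spread}
Let $t\ge1$ and $z_t(v)\ge h$. If no player within distance $\ell$ of $v$ has a clash in rounds $t,\ldots,t+\ell-1$, then $z_{t+\ell}(u)\ge h$ for every $u\in N(v)$.
\end{lemma}
\begin{proof}
Define $y_0=h\one_v$ and $y_{i+1}=\floor{\mu Py_i}$, rounding each coordinate. For $i\le\ell$, the vector $y_i$ is supported within distance $i$ of $v$, and its entries are at most $h\mu^i\le M$. By Lemma~\ref{lem:response}(ii) and induction, $z_{t+i}\ge y_i$ for $i\le\ell$. Each rounding loses at most $1$ per coordinate, and the row sums of $P$ are at most $1$. Hence, for $u\in N(v)$,
\[
y_\ell(u)\ge h\mu^\ell P^\ell(u,v)-\sum_{i=0}^{\ell-1}\mu^i\ge2h-\ell\mu^\ell\ge h.\qedhere
\]
\end{proof}

\subsection{Blocks of rounds}

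We next use a block argument and trace failures backward in time, two methods that are familiar from interacting particle systems \cite{bd,toom}. Let
\[
L=1+(R+1)\ell+R.
\]
For $\tau\ge1$, \emph{block $\tau$} consists of rounds $(\tau-1)L+1,\ldots,\tau L$. The pair $(u,\tau)$ is \emph{bad} if some player within distance $L-1$ of $u$ has a clash during block $\tau$, and is \emph{good} otherwise. This event depends only on the variables $\kappa_t(v)$ with $t$ in block $\tau$ and $\dist(u,v)\le L$. A pair is bad with probability at most
\[
p=L\Delta^{L+2}/K.
\]
For $\tau\ge0$, let $U_\tau$ be the set of cooperators in round $\tau L$.

\begin{lemma}\label{lem:block}
Let $\tau\ge1$. Each of the following conditions implies that $u\in U_\tau$.
\begin{itemize}
\item[(i)] $N^L(u)\subseteq U_{\tau-1}$.
\item[(ii)] The pair $(u,\tau)$ is good and $N^2(u)\cap U_{\tau-1}\ne\emptyset$.
\end{itemize}
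\end{lemma}
\begin{proof}
For (i), apply Lemma~\ref{lem:response}(iii) $L$ times. For (ii), let $t=(\tau-1)L$. Some $v\in N(u)$ has a cooperator neighbor in round $t$, so $z_{t+1}(v)=M\ge h$. By Lemma~\ref{lem:spread} and induction on $j$, we have $z_{t+1+j\ell}\ge h$ throughout $N^j(v)$, for $0\le j\le R+1$. The lemma applies because all the rounds involved lie in block $\tau$, and all the players involved lie within distance $1+R+\ell\le L-1$ of $u$.

Since $N^R(u)\subseteq N^{R+1}(v)$, all players in $N^R(u)$ are non-defectors in round $t+L-R$. By Lemma~\ref{lem:response}(iii) and induction on $i\le R$, all players in $N^{R-i}(u)$ are non-defectors of rank at least $i$ in round $t+L-R+i$. For $i=R$, this says that $u\in U_\tau$.
\end{proof}

We now fix $K$ so large that
\begin{equation}\label{eq:gamma}
2\big(\Delta^Lp\big)^{1/(2L)}\le\gamma,\qquad\text{where }\gamma=\min\{\delta/8,\ \Delta^{-8L}\}.
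\end{equation}

For an edge $S$, let $\phi_S(u)=\ceil{\dist(u,S)/2}$. For each $u\notin S$, fix a player $\pi_S(u)\in N^2(u)$ with $\phi_S(\pi_S(u))=\phi_S(u)-1$. To find one, take two steps toward $S$, using the edge $S$ itself for the second step if $\dist(u,S)=1$.

An \emph{$S$-trace from $(u,\tau)$} is a sequence of players $u_\tau=u,u_{\tau-1},\ldots,u_0$ in which each step $i\in\{1,\ldots,\tau\}$ is designated as one of the following.
\begin{itemize}
\item A \emph{regular step}: $u_i\notin S$ and $u_{i-1}=\pi_S(u_i)$.
\item A \emph{jump}: $(u_i,i)$ is bad and $u_{i-1}\in N^L(u_i)$.
\end{itemize}
The existence of such a trace depends only on the variables $\kappa_t(v)$ with $\dist(u,v)\le L\tau$.

\begin{lemma}\label{lem:trace}
Let $S$ be an edge, $u$ a player, and $\tau\ge1$.
\begin{itemize}
\item[(i)] If $S\subseteq U_i$ for all $0\le i<\tau$, and $u\notin U_\tau$, then there is an $S$-trace from $(u,\tau)$.
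\item[(ii)] If $\phi_S(u)\le\tau/2$, then an $S$-trace from $(u,\tau)$ exists with probability at most $\gamma^\tau$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) We build the sequence while maintaining $u_i\notin U_i$. If $(u_i,i)$ is bad, then Lemma~\ref{lem:block}(i) provides a player in $N^L(u_i)\setminus U_{i-1}$, and we jump to it. If $(u_i,i)$ is good, then $N^2(u_i)$ is disjoint from $U_{i-1}$, by Lemma~\ref{lem:block}(ii). Since $u_i\in N^2(u_i)$ and $S\subseteq U_{i-1}$, we have $u_i\notin S$. We then take a regular step, and $\pi_S(u_i)\notin U_{i-1}$.

(ii) A regular step lowers $\phi_S$ by $1$, and a jump raises it by at most $\ceil{L/2}\le L-1$. A trace with $J$ jumps therefore satisfies
\[
0\le\phi_S(u_0)\le\phi_S(u)-(\tau-J)+J(L-1),
\]
so $J\ge\tau/(2L)$. There are at most $2^\tau$ ways to choose which steps are jumps, and then at most $\Delta^{LJ}$ candidate sequences. Each candidate requires $J$ specified pairs to be bad. These pairs belong to different blocks, so this has probability at most $p^J$. Since $\Delta^Lp<1$, the total probability is at most $2^\tau(\Delta^Lp)^{\tau/(2L)}$, which is at most $\gamma^\tau$ by Eq.~\eqref{eq:gamma}.
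\end{proof}

\subsection{Completing the proof}

Call an edge $S$ \emph{secure} if $S\subseteq U_0$ and there is no $S$-trace from $(v,\tau)$ for any $v\in S$ and $\tau\ge1$. By Lemma~\ref{lem:trace}(i) and induction, a secure edge is contained in $U_\tau$ for every $\tau$.

Let $\tau^*=2\,\diam(G)$. Let $\mathcal F$ be the event that there is an $S$-trace from $(u,\tau^*)$ for some edge $S$ and some player $u$. Since $n\le\Delta^{2\,\diam(G)}$, we have $\gamma^{\diam(G)}\le n^{-4}$, and Lemma~\ref{lem:trace}(ii) gives
\[
\Pr[\mathcal F]\le n^3\gamma^{2\,\diam(G)}\le\gamma/n.
\]
If some edge is secure and $\mathcal F$ does not occur, then $U_{\tau^*}$ contains all players, by Lemma~\ref{lem:trace}(i). The system then converges by round $C\cdot\diam(G)$, with $C=2L$. It remains to find a secure edge.

\paragraph{Two adjacent cooperators.} By Lemma~\ref{lem:trace}(ii), their edge fails to be secure with probability at most $2\sum_{\tau\ge1}\gamma^\tau\le4\gamma$. The total failure probability is at most $5\gamma\le\delta$.

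\paragraph{A random start.} Let $\tau_0=\floor{(\log_\Delta n)/(4L)}$. Greedily select players at pairwise distances greater than $2L\tau_0+2$. Each selection excludes at most $\Delta^{2L\tau_0+3}\le\Delta^3\sqrt n$ players, so at least $\sqrt n/\Delta^3$ players are selected. For each of them, select an edge that contains it.

Call a selected edge $S$ \emph{promising} if $S\subseteq U_0$ and there is no $S$-trace from $(v,\tau)$ with $v\in S$ and $1\le\tau\le\tau_0$. This has probability at least $(\epsilon^2/4)(1-4\gamma)\ge\epsilon^2/8$. It depends only on the initial behaviors and the variables $\kappa_t(\cdot)$ within distance $L\tau_0+1$ of the selected player. These balls are disjoint, so the events are independent. Hence no edge is promising with probability at most $\exp(-\epsilon^2\sqrt n/(8\Delta^3))$.

The probability that some selected edge $S$ has an $S$-trace from $(v,\tau)$ with $v\in S$ and $\tau>\tau_0$ is at most
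\[
4n\gamma^{\tau_0+1}\le4n\Delta^{-2\log_\Delta n}=4/n.
\]
Outside these two events, some edge is secure. The total failure probability is $O(1/n)$. This completes the proof of Theorems~\ref{thm:family}(a) and~\ref{thm:main}(a). \qed

\section{Proofs of the impossibility results}

\begin{lemma}\label{lem:upper}
Under a norm of leverage at most $\lambda$,
\begin{equation}\label{eq:linear}
x_{t+1}\le\lambda Px_t.
\end{equation}
If the norm is sincere, then also
\begin{equation}\label{eq:max}
x_{t+1}(u)\le\max_{v\in N(u)}x_t(v),
\end{equation}
and, whenever $u$ has at least two neighbors and $v_0$ is one of them,
\begin{equation}\label{eq:sincere}
x_{t+1}(u)\le\frac\lambda\Delta\,x_t(v_0)+\max_{v\in N(u)\setminus\{v_0\}}x_t(v).
\end{equation}
\end{lemma}
\begin{proof}
Pressures are nonnegative, so $x_{t+1}(u)\le\mathcal C_i(u)$ for every behavior $i$. Taking $i=\de$ and using Eq.~\eqref{eq:leverage} gives Eq.~\eqref{eq:linear}. Under a sincere norm, if $u$ copies a neighbor of greatest energetic cost in some set of neighbors, then nobody in that set punishes it. The sets $N(u)$ and $N(u)\setminus\{v_0\}$ give Eqs.~\eqref{eq:max} and~\eqref{eq:sincere}.
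\end{proof}

\subsection{Proof of Theorems \ref{thm:main}(b) and \ref{thm:sincere}}

There are finite connected $\Delta$-regular graphs of arbitrarily large girth \cite{es}. Let $F$ be one of girth greater than $2m+2$, and let $ff'$ be an edge that lies on a cycle. The \emph{depth} of a player is its distance in $F$ from $\{f,f'\}$. A player of depth $k$, where $1\le k\le m$, has one neighbor of depth $k-1$ and $\Delta-1$ neighbors of depth $k+1$. Otherwise, $F$ would contain a cycle of length at most $2k+2$.

Arrange two or more copies of $F$ in a ring. Delete $ff'$ from each copy, and join $f'$ in each copy to $f$ in the next. The result is a connected $\Delta$-regular network, in which players of positive depth have the same neighbors as before. With probability
\[
1-\big(1-(1-\epsilon)^{|F|}\big)^{n/|F|}=1-e^{-\Omega(n)},
\]
some copy initially contains only defectors. Fix such a copy.

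Consider a norm with at most $m$ behaviors. In the \emph{general case}, its leverage is at most $\lambda^*$, and we set $\sigma=1/\sqrt{\Delta-1}$. In the \emph{sincere case}, it is sincere with leverage at most $\Delta/4$, and we set $\sigma=1/2$. Fewer than $m$ behaviors have positive cost, so there is a $j\in\{1,\ldots,m\}$ such that no energetic cost lies in $(\sigma^{j+1},\sigma^j]$.

\begin{claim}\label{claim:barrier}
In every round $t$, each player $u$ of depth $k$ in the copy satisfies $x_t(u)\le\sigma^{\min\{k,j\}}$.
\end{claim}
\begin{proof}
The claim holds for $t=0$, and it always holds at depth $0$. Assume that it holds in round $t$. By the choice of $j$, players of depth at least $j$ then satisfy the stronger bound $x_t\le\sigma^{j+1}$.

Let $1\le k\le j$. One neighbor of $u$ has $x_t\le\sigma^{k-1}$, and all the others have $x_t\le\sigma^{k+1}$. In the general case, Eq.~\eqref{eq:linear} gives
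\[
x_{t+1}(u)\le\frac{\lambda^*}{\Delta}\big(\sigma^{k-1}+(\Delta-1)\sigma^{k+1}\big)=\sigma^k.
\]
In the sincere case, Eq.~\eqref{eq:sincere} gives $x_{t+1}(u)\le\frac14\sigma^{k-1}+\sigma^{k+1}=\sigma^k$.

Let $k>j$. All neighbors of $u$ have $x_t\le\sigma^{j+1}$. In the general case, $x_{t+1}(u)\le\lambda^*\sigma^{j+1}\le\sigma^j$, because $\lambda^*\sigma=\Delta/(2(\Delta-1))\le1$. In the sincere case, Eq.~\eqref{eq:max} gives the same conclusion.
\end{proof}

By Claim~\ref{claim:barrier}, no player of positive depth in the copy ever cooperates. This proves Theorems~\ref{thm:main}(b) and~\ref{thm:sincere}(a).

Under the assumption of Theorem~\ref{thm:sincere}(b), Eq.~\eqref{eq:linear} gives $\max_ux_1(u)<1$. By Eq.~\eqref{eq:max}, this maximum never increases, which proves Theorem~\ref{thm:sincere}(b). \qed

\subsection{Proof of Theorem \ref{thm:main}(c)}

Let $\lambda\in[1,\lambda^*)$ be an upper bound on the leverage. Choose $r>2\sqrt{\Delta-1}/\Delta$ and $\alpha>0$ with $\lambda(r+\alpha)<1$. Friedman's theorem \cite{friedman} states that, for fixed $\Delta$ and any such $r$, a uniformly random $\Delta$-regular graph has the following property with probability $1-o(1)$: all eigenvalues of $P$ on the orthogonal complement of the constant vectors have absolute value at most $r$. Consider such a network.

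Let $\epsilon_0=\alpha E_{\min}^2/(2\lambda^2)$, and suppose that $\|x_t\|^2\le2\epsilon_0n$. By Eq.~\eqref{eq:linear}, both $x_t$ and $x_{t+1}$ have squared norm at most $\alpha E_{\min}^2n$. Each therefore has at most $\alpha n$ nonzero entries, so the sum of its entries is at most $\sqrt{\alpha n}$ times its norm. Separating the constant eigenvector gives
\[
\|x_{t+1}\|^2\le\lambda\langle x_{t+1},Px_t\rangle
\le\lambda\Big(r\|x_{t+1}\|\|x_t\|+\frac1n\sum_ux_{t+1}(u)\sum_ux_t(u)\Big)
\le\lambda(r+\alpha)\|x_{t+1}\|\|x_t\|.
\]
Thus $\|x_{t+1}\|\le\lambda(r+\alpha)\|x_t\|$, and the argument can be repeated. If $\epsilon\le\epsilon_0$, then $\|x_0\|^2\le2\epsilon_0n$ with probability $1-o(1)$. After $O(\log n)$ rounds we have $\|x_t\|<E_{\min}$, so all players are defectors. By Eq.~\eqref{eq:linear}, they remain so. \qed

\subsection{Proof of Theorem \ref{thm:family}(b)}

Let $\lambda<\lambda(\G)$ be the leverage. Suppose first that $\lambda\le\Delta/\Delta_0$, and take a player of degree $\Delta_0$ in some $G\in\G$. Defecting costs this player at most $1$. Whatever the past, it therefore cooperates in the next round with probability at most $1/2$. From any configuration, the system almost surely never converges. This also shows that leverage at most $1$ cannot maintain cooperation on a $\Delta$-regular network.

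Otherwise, $\lambda<\Delta/\omega$. Choose $t$ with $(\Delta+1)(\lambda\omega/\Delta)^t<E_{\min}$, and take $G$ and $S$ from Lemma~\ref{lem:walks}(ii). Start with cooperators on $S$ and defectors elsewhere. By Eq.~\eqref{eq:linear}, $\|x_t\|\le\lambda^t\|P^t\one_S\|<E_{\min}$. All players are therefore defectors from round $t$ onward. \qed

\section{Proof of Theorem \ref{thm:ladder}}

By Eq.~\eqref{eq:ladder}, $\rho(1,y)=\rho(x,0)=0$, so a ladder is a norm. Its leverage is at most
\begin{equation}\label{eq:ladderlev}
q^{s+1}+\Delta q^{-b}.
\end{equation}

\begin{lemma}\label{lem:ladder}
On a $\Delta$-regular network, a ladder satisfies the following under any tie-breaking rule.
\begin{itemize}
\item[(i)] $x_{t+1}(u)\ge\min\{1,\ q^s\min_{v\in N(u)}x_t(v)\}$.
\item[(ii)] If $x_t(v)\ge q^{-k}$ for some $v\in N(u)$ and some integer $0\le k\le H-b$, then $x_{t+1}(u)\ge q^{-k-b}$.
\end{itemize}
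\end{lemma}
\begin{proof}
Regard the cost $x+\sum_{v\in N(u)}\rho(x,x_t(v))$ as a function of a real variable $x\ge0$. Below the bound in (i), the first term of Eq.~\eqref{eq:ladder} is positive for all $\Delta$ neighbors, so the slope is at most $1-q<0$. Below the bound in (ii), both terms are positive for the neighbor $v$, so the slope is at most $-q/\Delta<0$. Each bound is itself a level of the ladder, and is therefore strictly cheaper than every lower level.
\end{proof}

By item (i), full cooperation is permanent once it is reached.

\begin{proof}[Proof of Theorem \ref{thm:ladder}(a)]
Take $q=\Delta^{1/(2b)}$, $s=b+1$ and $H=3b$. The bound in Eq.~\eqref{eq:ladderlev} equals $(q^2+1)\sqrt\Delta$, which is at most $\lambda$ for large $b$.

Suppose that $x_t(u)\ge q^{-k}$, where $1\le k\le2b$. By Lemma~\ref{lem:ladder}(ii), all neighbors of $u$ are at level at least $q^{-k-b}$ in round $t+1$. By Lemma~\ref{lem:ladder}(i), $x_{t+2}(u)\ge q^{-k+1}$.

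Now let $v$ be a cooperator in round $t$. By Lemma~\ref{lem:ladder}(ii), all players in $N^2(v)$ are at level at least $q^{-2b}$ in round $t+2$. By the preceding paragraph, they are all cooperators in round $t+4b+2$. Hence, if the players of an edge $S$ start as cooperators, all players in $N^{2j}(S)$ are cooperators in round $(4b+2)j$. For $j=\ceil{\diam(G)/2}$, this set is the whole network.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ladder}(b)]
Take $q=\lambda^{1/3}$ and $s=1$. Let $b$ be the least positive integer with $\Delta q^{-b}\le\lambda-q^2$, and let $H=bT$. Then $b=O_\lambda(\log\Delta)$, and the leverage is at most $\lambda$ by Eq.~\eqref{eq:ladderlev}.

By assumption, every player lies in $N^T(S)$ for some edge $S$ of initial cooperators. Applying Lemma~\ref{lem:ladder}(ii) $T$ times shows that all players are at level at least $q^{-bT}$ in round $T$. By Lemma~\ref{lem:ladder}(i), the lowest level in the network then grows by a factor of at least $q$ per round until it reaches $1$. The system therefore converges by round $T+bT$.

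For a random start, let $T=\ceil{16\Delta\epsilon^{-2}\ln n}$. We may assume that $n$ is large enough that $T<n$. The ball of radius $T$ around any player is connected and has at least $T+1$ players. It thus contains at least $T$ edges, and hence at least $T/(2\Delta)$ disjoint edges. Independently, each of these starts with two cooperators with probability at least $\epsilon^2/4$. The probability that none does is at most $\exp(-\epsilon^2T/(8\Delta))\le n^{-2}$. A union bound over the players completes the proof.
\end{proof}

\end{document}
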